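# Instance-Wise and Worst-Case Sample Complexity of Submodular Maximization with Noisy Marginal Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular maximization when marginal gains can only be sampled with noise of scale $R$. The known instance-dependent sample bounds are expressed through gaps between marginal gains. We show that when Gaussian noise dominates the marginal gains, the optimal sample complexity of an instance depends on the objective only through its optimal value $V$.

Consider a cardinality constraint $\kappa$ on $n$ elements, a fixed ratio strictly between $\kappa/n$ and $1-1/e$, and a small failure probability $\delta$. On every such monotone instance, the best correct algorithm for that instance takes $\Theta(n\kappa R^2\log(1/\delta)/V^2)$ samples. An algorithm that knows only the order of $V$ needs $\Theta(n\kappa(\kappa+\log(1/\delta))R^2/V^2)$ in the worst case. It can therefore be instance optimal exactly when $\log(1/\delta)=\Omega(\kappa)$.

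We extend these bounds to all packing constraints that have a contention resolution scheme and satisfy a density condition, for ratios below that of continuous greedy with rounding. We also extend them to unconstrained non-monotone maximization, for ratios strictly between $1/4$ and $1/2$.

## 1 Introduction

Submodular functions describe diminishing returns in coverage, summarization and the spread of influence. Let $U$ be a ground set of size $n$, and write $\Delta f(S,u)=f(S\cup\{u\})-f(S)$. A function $f:2^U\to\mathbb R_{\ge0}$ is submodular if $\Delta f(S,u)\ge\Delta f(T,u)$ whenever $S\subseteq T$ and $u\notin T$. It is monotone if no marginal gain is negative.

When $f$ comes from human feedback or simulation, an algorithm sees only noisy samples of the marginal gains. Singla et al. (2016) and Chen, Xing and Crawford (2023) sample each gain until the decision at hand is clear. Their bounds depend on gaps, between competing elements in the first paper and between an element and a threshold in the second. Chen et al. observe that the two bounds are incomparable. This leaves two questions. How many samples does a given instance require? Can one algorithm attain that number on all instances?

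We answer both up to constant factors, for Gaussian noise that dominates the marginal gains and failure probability $\delta$ below a constant. The main observation is that an algorithm need not get each decision right. Its output is bad only if many marginal gains are misjudged together, or a few are misjudged badly. With a suitable sequential test, the error probabilities of different elements multiply, and no union bound is needed.

The answers involve two parameters of the convex hull $P$ of the feasible sets:
$$\Lambda=\max_{x\in P}\Big(\sum_u x_u^{1/2}\Big)^2,\qquad \Gamma=\max_{x\in P}\Big(\sum_u x_u^{2/3}\Big)^3 .$$
For a cardinality constraint they equal $n\kappa$ and $n\kappa^2$. Let $V$ be the optimal value and $L=\ln(1/\delta)$. The contributions are as follows.

1. Section 3 gives the sampling procedure `Confident Verify` (`CV`). It checks that $n$ unknown means do not exceed given thresholds by a total of $\epsilon$ on any feasible set. When the thresholds are valid, it takes $O(\Lambda LR^2/\epsilon^2)$ samples.

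2. We determine the sample complexity of submodular maximization.

   (a) On every noise-dominated monotone instance, the best correct algorithm takes $\Theta(\Lambda LR^2/V^2)$ samples (Theorem 2). The ratio must lie below that of continuous greedy with rounding, and above a density parameter that generalizes $\kappa/n$. For cardinality constraints, the statement fails above $1-1/e$ (Proposition 5).

   (b) If the constraint also has a suitable contention resolution scheme, the worst-case complexity given the order of $V$ is $\Theta((\Gamma+\Lambda L)R^2/V^2)$ (Theorems 3 and 4).

   (c) Both results hold for unconstrained non-monotone maximization, with $\Lambda=n^2$, $\Gamma=n^3$ and any fixed ratio in $(1/4,1/2)$ (Theorem 6).

3. Under the same conditions, the best factor by which one algorithm can track the instance optimum is $\Theta(1+\Gamma/(\Lambda L))$ (Corollary 7). For cardinality constraints with $\kappa\ge\lceil\log_2n\rceil^6$, this loss persists on coverage functions, even against competitors that do not know the names of the elements (Theorem 8).

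### 1.1 Related Work

The closest work is Chen, Xing and Crawford (2023), whose sub-Gaussian model we use. For ratio $1-1/e-\alpha$ and total additive error $\epsilon$, their algorithm `CTG` performs up to $n\log(\kappa/\alpha)/\alpha$ tests. Each test takes up to $O(\kappa^2R^2\epsilon^{-2}\log(n/(\alpha\delta)))$ samples. Their unconstrained algorithm has ratio $1/3$, and they prove no lower bounds.

With bandit feedback, Fourati et al. (2023) and Zhou et al. (2025) analyze noisy randomized double greedy, the latter through gaps. Tajdini et al. (2024) prove worst-case regret lower bounds. Persistent noise (Hassidim and Singer, 2017; Bhawalkar et al., 2025) is a different model.

For modular objectives under a cardinality constraint, the worst-case rate $n\kappa(\kappa+L)/\epsilon^2$ is due to Zhou, Chen and Li (2014). Chen, Gupta and Li (2016) treat modular objectives on matroids. Exact identification in combinatorial bandits does have gap-dependent complexity (Chen et al., 2017; Katz-Samuels et al., 2020). Degenne and Koolen (2019) describe the limit $\delta\to0$ of general problems with several correct answers by a max-min program. Karnin (2016) separates finding an answer from verifying it. Instance optimality up to relabeling follows Afshani et al. (2017) and Grossman et al. (2020).

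We borrow several tools:

- Wald's (1947) sequential test;
- continuous greedy (Calinescu et al., 2011) and double greedy (Buchbinder et al., 2015);
- online learners inside greedy algorithms (Streeter and Golovin, 2008), with power regularizers (Audibert and Bubeck, 2009);
- upper bounds on the optimum computed from marginal gains (see Balkanski et al., 2021).

## 2 Preliminary Definitions and Notations

Order the ground set as $U=\{1,\dots,n\}$. The feasible sets form a down-closed family $\mathcal I$ that contains every singleton. Its largest set has size $\kappa$, and $P$ is the convex hull of its indicator vectors. Put $V(f)=\max_{S\in\mathcal I}f(S)$, shortened to $V$.

**Instances and samples.** An *instance* is a nonnegative submodular $f$ with $f(\emptyset)=0$, $V(f)>0$ and $|\Delta f|\le R$. Instances are monotone, except in the unconstrained problem of Section 5. A sample of $(S,u)$ is $\Delta f(S,u)$ plus fresh, centered, $R$-sub-Gaussian noise. Any $S\subseteq U$ may be used. We count samples only, and assume that convex programs over $P$ are solved exactly.

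**Instance complexity.** An algorithm is *$(\rho,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ it stops and returns $S\in\mathcal I$ with $f(S)\ge\rho V(f)$. We take $\delta\le1/2$. Let $\operatorname{cost}(\mathcal A,f)$ be the expected number of samples under $N(0,R^2)$ noise, and define
$$N^*(f)=\inf\{\operatorname{cost}(\mathcal A,f):\mathcal A\text{ is }(\rho,\delta)\text{-correct}\}.$$
The algorithm may be designed for $f$, but it must be correct on all instances.

**Multilinear extension.** The random set $S(x)$ contains each $u$ independently with probability $x_u$, and $F(x)=\mathbb Ef(S(x))$. Let $S_{<u}=\{v\in S:v<u\}$, and define
$$m_f(x)_u=\mathbb E\,\Delta f(S(x),u),\qquad d_f(x)_u=\mathbb E\,\Delta f(S(x)_{<u},u).$$
Telescoping gives $F(x)=\langle d_f(x),x\rangle$.

One sample yields an unbiased estimate $X=Y+\zeta$ of any coordinate of these vectors. Here $|Y|\le R$, and $\zeta$ is centered and $R$-sub-Gaussian given $Y$. We call such an estimate *admissible*. By Hoeffding's lemma,
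$$\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2R^2}\quad\text{for all }s.\tag{1}$$

**Parameters of the constraint.** Let $x^\Lambda$ and $x^\Gamma$ be the maximizers defining $\Lambda$ and $\Gamma$. Their coordinates are positive. Put
$$w_u=(\Lambda x^\Lambda_u)^{-1/2},\qquad p_u=(\Gamma x^\Gamma_u)^{-1/3}.$$
First-order optimality gives
$$\langle w,y\rangle\le1\quad\text{and}\quad\langle p,y\rangle\le1\qquad(y\in P).\tag{2}$$
The vectors
$$\pi^\Lambda_u=x_u^\Lambda w_u=\frac1{\Lambda w_u},\qquad \pi^\Gamma_u=x^\Gamma_up_u=\frac1{\Gamma p_u^2}\tag{3}$$
are probability distributions. The *density* of the constraint is
$$\xi=\max_{S\in\mathcal I}\max\{\pi^\Lambda(S),\pi^\Gamma(S)\}.$$
Let $\omega=\max_u\max\{w_u,p_u\}$. Then $1/\kappa\le\omega\le1$, $\Lambda\ge\kappa^2$ and $\Gamma\ge\kappa^3$. For a cardinality constraint, $w_u=p_u=1/\kappa$ and $\xi=\kappa/n$.

**Rounding.** The family is *$\beta$-roundable* if from any $x\in P$ one can draw, without sampling $f$, a set $S\in\mathcal I$ with $\mathbb Ef(S)\ge\beta F(x)$ for every monotone instance. It is *$(b,c)$-balanced* if, for all $x\in bP$ and all weights $\theta\ge0$,
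$$\mathbb E\max\{\theta(S):S\subseteq S(x),\ S\in\mathcal I\}\ge c\langle\theta,x\rangle .$$
Monotone contention resolution schemes supply both properties (Section 7). Our results use the following assumptions, with constants $\alpha,\gamma>0$.

- **(A1)** $\mathcal I$ is $\beta$-roundable and $\rho=\beta(1-1/e)-\alpha>0$.
- **(A2)** $\xi\le\rho-\gamma$.
- **(A3)** $\mathcal I$ is $(b,c)$-balanced with $0<b\le1/2$, and $\xi\le\rho c-\gamma$. This implies (A2).

Hidden constants, and the small constants $c_0,\delta_0>0$, depend only on $\rho,\alpha,\gamma,b$. An instance is *noise-dominated* if $|\Delta f|\le c_0R$ and $\omega V\le c_0R$. With a cardinality constraint, or with no constraint, the first condition implies the second.

## 3 Confident Verification Algorithm

`CV` receives admissible estimates of unknown means $\mu_u$, together with thresholds $h_u\in[-R,R]$. It runs one random walk per element. The walk drifts down to zero if the threshold is valid, and it may escape to infinity otherwise. Thus `CV` accepts by halting. We always run it alongside another algorithm, so failing to halt is harmless.

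**Algorithm 1: `Confident Verify` (`CV`)**

1. Set $a=6R^2L/\epsilon$ and $a'=\max\{a,R\}$.
2. For each $u\in U$, independently with probability $a/a'$:
   - set $W=a'$;
   - while $W>0$, draw an estimate $X$ of $\mu_u$ and set $W\leftarrow W+X-h_u-\epsilon w_u/2$.
3. Halt.

**Theorem 1.** *Let $0<\epsilon\le R/\omega$.*

1. *If $\langle\mu-h,y\rangle\ge\epsilon$ for some $y\in P$, then `CV` halts with probability at most $\delta$.*
2. *If $\mu\le h+\epsilon w/4$ and the noise is $N(0,R^2)$, then `CV` takes at most $120\Lambda LR^2/\epsilon^2$ samples in expectation.*

Under a cardinality constraint, this is $O(\kappa LR^2/\epsilon^2)$ samples per element. Resolving a single mean to precision $\epsilon/\kappa$ would take order $\kappa^2R^2/\epsilon^2$. The proof is in Appendix A.

## 4 Monotone Submodular Maximization

### 4.1 Algorithm Description

The first algorithm, `MirrorContinuousGreedy` (`MCG`), knows nothing about $f$. It takes one sample in each step of continuous greedy, and an online learner chooses the directions.

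**Algorithm 2: `MCG`$(\epsilon,\delta)$**

1. Set $T=\lceil(800R/\epsilon)^2(\Gamma+\Lambda\ln(2/\delta))\rceil$ and $x_0=0$. Set $\eta=1/(R\Gamma^{1/6}\sqrt T)$ and $B_u=R\sqrt{T/\Gamma}/(36p_u)$.
2. For $t=1,\dots,T$:
   - let $y_t$ maximize $\eta\sum_{s<t}\langle\hat m_s,y\rangle+\sum_uy_u^{2/3}$ over $P$;
   - draw $u_t$ from $\pi_{t,u}=\frac13\big(y_{t,u}^{2/3}/\sum_vy_{t,v}^{2/3}+\pi^\Gamma_u+\pi^\Lambda_u\big)$;
   - draw an estimate $X_t$ of $m_f(x_{t-1})_{u_t}$;
   - set $\hat m_t=(1-1/T)^{T-t}\min\{X_t,B_{u_t}\}\,\mathbf 1_{u_t}/\pi_{t,u_t}$;
   - set $x_t=x_{t-1}+y_t/T$.
3. Return $x_T$.

`Search` rounds the output of `MCG` and finds the scale of $V$. Its starting scale $v$ is any number in $(0,R/\omega]$.

**Algorithm 3: `Search`$(v,\delta)$**

For stages $i=1,2,\dots$, let $v_i=2^{1-i}v$, $\epsilon_i=\alpha v_i/20$ and $\delta_i=\delta/(32i^2)$.

1. Compute $x=$ `MCG`$(\epsilon_i,\delta_i)$. Draw $J=\lceil24/\alpha^2\rceil$ independent roundings $S_1,\dots,S_J$ of $x$.
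2. Estimate each $f(S_j)$, and the mean value $\bar f$ of a rounding of $x$. Use accuracy $\epsilon_i$ and total failure probability $\delta_i$ (Lemma 14).
3. If the estimate of $\bar f$ is at least $v_i$, and the estimate of some $f(S_j)$ is at least $1-\alpha/2$ times that estimate, return $S_j$.

The last algorithm is designed for one instance $f$. It faces an unknown instance $g$ that may differ from $f$.

**Algorithm 4: `Certify`$(f,\delta)$**

1. Let $O$ be optimal for $f$. Let $z\in P$ minimize $F(z)+\max_{y\in P}\langle m_f(z),y\rangle$.
2. Alternate samples between the following two processes until one of them returns.
   - Run `CV` with parameters $(\alpha V(f)/3,\delta/2)$ on each of $-d_g(\mathbf 1_O)$, $d_g(z)$ and $m_g(z)$. The thresholds are the corresponding vectors of $f$. If all three calls halt, return $O$.
   - Run `Search`$(R/\omega,\delta/2)$.

### 4.2 Theoretical Guarantee

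Our main result determines the complexity of each instance.

**Theorem 2.**

1. *Assume (A1), and let $f$ be an instance with $\omega V\le R$. Then `Certify`$(f,\delta)$ is $(\rho,\delta)$-correct and has cost $O(\Lambda LR^2/V^2)$ on $f$. The same cost bound holds on every instance $g$ with $|\Delta g(S,u)-\Delta f(S,u)|\le\alpha Vw_u/12$ for all $S,u$.*
2. *Assume (A2) and $\delta\le\delta_0$. Every $(\rho,\delta)$-correct algorithm has cost at least $\gamma^3\Lambda LR^2/(8V^2)$ on every noise-dominated instance.*

*Hence, under (A1), (A2) and $\delta\le\delta_0$, every noise-dominated instance satisfies*
$$N^*(f)=\Theta\!\left(\frac{\Lambda R^2\ln(1/\delta)}{V(f)^2}\right).$$

The next two theorems determine the cost of not knowing $f$.

**Theorem 3.** *For any $\mathcal I$ and $0<\epsilon\le R/\omega$, `MCG` takes $O((\Gamma+\Lambda L)R^2/\epsilon^2)$ samples. With probability at least $1-\delta$, it returns $x\in P$ with $F(x)\ge(1-1/e)V-\epsilon$.*

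*Under (A1), `Search`$(v,\delta)$ is $(\rho,\delta)$-correct. If $V\le v$, its expected number of samples is*
$$O\!\left(\big(\Gamma+\Lambda L+\Lambda\ln\ln(3v/V)\big)R^2/V^2\right).$$

**Theorem 4.** *Assume (A3) and $\delta\le\delta_0$. Let $\mathcal A$ be $(\rho,\delta)$-correct and let $f$ be noise-dominated. There is a modular function $\theta$ with $0\le\theta_u\le4Vp_u/(b\gamma)$ such that $f+\theta$ is an instance, $V(f+\theta)=\Theta(V)$, and*
$$\operatorname{cost}(\mathcal A,f+\theta)=\Omega\big((\Gamma+\Lambda L)R^2/V^2\big).$$

Under a cardinality constraint, these results locate the accuracy at which prior knowledge becomes useful. Knowing all marginal gains to within a small multiple of $V/\kappa$ removes the term $n\kappa^2$. Knowing them to within a large multiple does not.

The restriction on the ratio in Theorem 2 is needed.

**Proposition 5.** *Consider a cardinality constraint with $n\ge\kappa^2$ and $\kappa$ large. Fix $\rho\in(1-1/e,1]$ and $\delta\le1/10$. Some noise-dominated instance has $N^*(f)\ge e^{\Omega(\kappa)}R^2/V^2$.*

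The proofs are in Appendix B.

## 5 Non-monotone Submodular Objectives

Now let $\mathcal I=2^U$ and allow non-monotone instances. Then $\Lambda=n^2$, $\Gamma=n^3$ and $\omega=1/n$. Define
$$d'_f(x)_u=-\mathbb E\,\Delta f\big(S(x)_{<u}\cup\{u+1,\dots,n\},u\big),$$
$$\ell(s,d,d')=\max\{(1-s)d,\ sd'\}-\tfrac12\big(sd+(1-s)d'\big).$$
Coordinate $u$ of $d_f(x)$ and of $d'_f(x)$ depends only on $x_1,\dots,x_{u-1}$.

We replace `MCG` by fractional double greedy. For $u=1,\dots,n$, it estimates both coordinates from $M=\lceil9n(n\ln4+L)R^2/\epsilon^2\rceil$ samples each. It then chooses $x_u\in[0,1]$ to minimize $\ell$ at the estimates. The rounding of $x$ is $S(x)$.

In `Certify`, $z$ becomes the output of this procedure on the exact values of $f$, and $d'(z)$ replaces $m(z)$.

**Theorem 6.** *Fix $\rho=1/2-\alpha\in(1/4,1/2)$. Let $\delta\le\delta_0$, and let $n$ exceed a constant depending on $\rho$.*

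1. *Every noise-dominated instance has $N^*(f)=\Theta(n^2LR^2/V^2)$.*
2. *`Search` is $(\rho,\delta)$-correct and satisfies the sample bound of Theorem 3.*
3. *For every $(\rho,\delta)$-correct $\mathcal A$ and every noise-dominated $f$, some instance $g$ with $V(g)=\Theta(V)$ has $\operatorname{cost}(\mathcal A,g)=\Omega((n^3+n^2L)R^2/V^2)$.*

The proof is in Appendix C.

## 6 Instance Optimality with Noisy Queries

We now compare a single algorithm with the best algorithm for each instance.

**Corollary 7.** *Assume (A1), (A3) and $\delta\le\delta_0$, or the setting of Theorem 6. On every noise-dominated $f$ with $V\le v$,*
$$\operatorname{cost}(\texttt{Search}(v,\delta),f)=O\!\left(1+\frac{\Gamma/\Lambda+\ln\ln(3v/V)}{L}\right)N^*(f).$$
*Every $(\rho,\delta)$-correct algorithm has cost $\Omega(1+\Gamma/(\Lambda L))\,N^*(f)$ on some noise-dominated $f$. This holds even if it is told $V$ up to a sufficiently large constant factor.*

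The benchmark $N^*(f)$ lets the competitor know which elements to select. In best-arm identification, it is common to remove this advantage by permuting the arms. Here that does not help.

**Theorem 8.** *Consider a cardinality constraint and a fixed $\rho<1-1/e$. Let $\lceil\log_2n\rceil^6\le\kappa\le(\rho-\gamma)n$, with $n$ large and $\delta\le\delta_0$. For every $(\rho,\delta)$-correct $\mathcal A$, there are a weighted coverage function $f$ and a $(\rho,\delta)$-correct $\mathcal B$ such that*
$$\mathbb E_\sigma\operatorname{cost}(\mathcal A,f\circ\sigma)=\Omega(1+\kappa/L)\cdot\max_\sigma\operatorname{cost}(\mathcal B,f\circ\sigma).$$
*Here $\sigma$ ranges over the permutations of $U$, uniformly on the left.*

The proofs are in Appendix D.

## 7 Applications

We use three results of Chekuri, Vondrák and Zenklusen (2010, 2014).

- Swap rounding makes every matroid $1$-roundable.
- A monotone $(b,c)$-balanced contention resolution scheme makes a family $(b,c)$-balanced and $bc$-roundable.
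- An intersection of $j$ matroids has such a scheme with $c=(1-b)^j$, for every $b\in(0,1)$.

For intersections of a fixed number of matroids, a constant margin between $\xi$ and $\rho$ therefore gives (A3), by taking $b$ small.

| Constraint | $\Lambda$ | $\Gamma$ | Density $\xi$ |
|---|---|---|---|
| Cardinality | $n\kappa$ | $n\kappa^2$ | $\kappa/n$ |
| Partition matroid, sizes $n_j$, capacities $\kappa_j\le n_j$ | $\big(\sum_j\sqrt{n_j\kappa_j}\big)^2$ | $\big(\sum_j(n_j\kappa_j^2)^{1/3}\big)^3$ | at most $\max_j\kappa_j/n_j$ |
| Matchings in an $r$-regular bipartite graph with $n$ edges | $n\kappa$ | $n\kappa^2$ | $1/r$ |

The entries follow from Jensen's inequality. The parameter $\Gamma$ can be much smaller than $n\kappa^2$. One large part and $n^{1/3}$ parts of size two, all of capacity one, give $\Gamma=O(n)$, whereas $n\kappa^2\ge n^{5/3}$.

More generally, a matroid with $r$ disjoint bases has $\xi\le1/r$. Let $y$ be the average of those bases, and let $x$ be either maximizer. Suppose $x_u>1/r$. The exchange property of the base polytope lets us move mass from $u$ to some $v$ with $x_v<y_v\le1/r$. This increases the concave objective, a contradiction. So $x\le1/r$, and (2) and (3) give the claim.

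Some assumptions are unavoidable. If $U$ is feasible, a monotone problem needs no samples. If the feasible sets are the subsets of $n/\kappa$ disjoint blocks of size $\kappa$, estimating each block takes $O(n\kappa R^2\log(n/\delta)/\epsilon^2)$ samples in total, although $\Gamma=n\kappa^2$. Our lower bounds concern Gaussian noise on marginal gains. They do not cover samples confined to $[0,R]$, or direct samples of $f(S)$.

# Appendix

## A Appendix for Section 3

**Proof of Theorem 1.** The walk of element $u$ has drift $\nu_u=\mu_u-h_u-\epsilon w_u/2\le2R$.

*Part 1.* Suppose $\nu_u>0$. By (1), $\exp(-\nu_uW/R^2)$ is a supermartingale. The walk therefore reaches $W\le0$ with probability at most $\exp(-\nu_ua'/R^2)$.

If $a\ge R$, the algorithm gets past $u$ with probability at most $\exp(-a\nu_u/R^2)$. If $a<R$, it does so with probability at most
$$1-\frac aR\big(1-e^{-\nu_u/R}\big)\le1-\frac{a\nu_u}{3R^2},$$
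since $1-e^{-s}\ge s/3$ on $[0,2]$. In all cases, the probability is at most $\exp(-a\nu_u^+/(3R^2))$.

By (2), $\sum_u\nu_u^+\ge\langle\nu,y\rangle\ge\epsilon/2$. The elements use independent randomness, so `CV` halts with probability at most $\exp(-a\epsilon/(6R^2))=\delta$.

*Part 2.* Now $\nu_u\le-\epsilon w_u/4$. Condition on the current $W>0$ and on the bounded part $Y$ of the next estimate. The next value $W'$ is Gaussian, with variance $R^2$ and mean at least $-3R$.

For a standard Gaussian $G$, the mean excess $\mathbb E[G-s\mid G\ge s]$ decreases in $s$ and is below $4$ at $s=-3$. Hence $\mathbb E[-W'\mid W'\le0]\le4R$.

Let $N$ be the length of the walk. For every $t$, optional stopping gives
$$|\nu_u|\,\mathbb E\min\{N,t\}\le a'+4R\le5a'.$$
The walk is run with probability $a/a'$, so $u$ costs at most $20a/(\epsilon w_u)$ samples in expectation. Finally, $\sum_u1/w_u=\Lambda$ by (3). ∎

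## B Appendix for Section 4

For a monotone instance, $\nabla F\ge m_f$, and the second derivatives of $F$ lie in $[-R,0]$. Thus, for $y\in P$ and $x,x+y/T\in P$,
$$F(x+y/T)\ge F(x)+\langle m_f(x),y\rangle/T-R\kappa^2/T^2.\tag{4}$$
Monotonicity and submodularity also give, for every set $O$,
$$f(O)\le\mathbb Ef(S(x)\cup O)\le F(x)+\langle m_f(x),\mathbf 1_O\rangle.\tag{5}$$

### B.1 Proof of Theorem 3

We first bound the regret of the learner. Write $Z=\Gamma^{1/3}$.

**Lemma 9.** *For every $y\in P$,*
$$\sum_t\langle\hat m_t,y-y_t\rangle\le Z/\eta+54\eta Z^2\sum_tX_t^2.$$

*Proof.* Let $D$ be the Bregman divergence of $s\mapsto-s^{2/3}$, whose second derivative is $\frac29s^{-4/3}$. For $s'\le2s$ we have $D(s',s)\ge(s'-s)^2/(24s^{4/3})$. For $s'>2s$, convexity then gives $D(s',s)\ge(s'-s)/(24s^{1/3})$. Consequently,
$$\sup_{s'\ge0}\big[k(s'-s)-D(s',s)\big]\le6k^2s^{4/3}\quad\text{if }k\le\frac1{24s^{1/3}}.\tag{6}$$

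Take $u=u_t$, $s=y_{t,u}>0$ and $k=\eta\hat m_{t,u}$. By (3) and the AM–GM inequality,
$$\pi_{t,u}\ge\frac13\Big(\frac{s^{2/3}}Z+\frac1{\Gamma p_u^2}\Big)\ge\frac{2s^{1/3}}{3p_u\sqrt{Z\Gamma}}.$$
So $k\le\eta B_u/\pi_{t,u}\le1/(24s^{1/3})$, and (6) applies. Since $\pi_{t,u}\ge s^{2/3}/(3Z)$, its right side is at most $54\eta^2Z^2X_t^2$.

Let $\Phi_t(y)=\eta\sum_{j\le t}\langle\hat m_j,y\rangle+\sum_vy_v^{2/3}$. Optimality of $y_t$ gives
$$\Phi_{t-1}(y)\le\Phi_{t-1}(y_t)-\sum_vD(y_v,y_{t,v})\qquad(y\in P).$$
Adding $\eta\langle\hat m_t,y\rangle$ and using (6),
$$\max_P\Phi_t\le\max_P\Phi_{t-1}+\eta\langle\hat m_t,y_t\rangle+54\eta^2Z^2X_t^2.$$
Sum over $t$, using $\max_P\Phi_0=Z$ and $\max_P\Phi_T\ge\eta\sum_t\langle\hat m_t,y\rangle$. ∎

**Analysis of `MCG`.** Let $O$ be optimal, $a_t=(1-1/T)^{T-t}$ and $L'=\ln(2/\delta)$. Since $\epsilon\le R/\omega$, we have $T\ge\omega^2\Lambda L'\ge L'$. By (4) and (5),
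$$V-F(x_t)\le\Big(1-\frac1T\Big)\big(V-F(x_{t-1})\big)+\frac{\langle m_f(x_{t-1}),\mathbf 1_O-y_t\rangle}T+\frac{R\kappa^2}{T^2}.$$
Unrolling gives
$$V-F(x_T)\le\frac Ve+\frac1T\sum_ta_t\langle m_f(x_{t-1}),\mathbf 1_O-y_t\rangle+\frac{R\kappa^2}T.\tag{7}$$
Put $H_t=\langle\hat m_t,\mathbf 1_O-y_t\rangle$, and let $\mathbb E_t$ denote expectation given the past. We bound the sum in (7) in three steps.

*Clipping.* An admissible estimate has $\mathbb EX^2\le2R^2$. Hence
$$\mathbb E(X-B_u)^+\le\mathbb EX^2/(4B_u)\le18Rp_u\sqrt{\Gamma/T}.$$
By (2), the $t$-th term of the sum is at most $\mathbb E_tH_t+18R\sqrt{\Gamma/T}$.

*Deviation.* By (2) and (3), $1/\pi_{t,u}\le3\Lambda w_u\le3\Lambda\omega$ and $\sum_u(\mathbf 1_O-y_t)_u^2/\pi_{t,u}\le6\Lambda$. An admissible estimate has $\mathbb Ee^{|X|/R}\le2e^{3/2}<9$. So for $j\ge2$,
$$\mathbb E_t|H_t|^j\le9\,j!\,R^j\cdot6\Lambda(3\Lambda\omega)^{j-2}.$$
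Set $s=\sqrt{L'/(\Lambda T)}/(6R)$, so that $3sR\Lambda\omega\le1/2$. Expanding the exponential gives
$$\mathbb E_te^{-sH_t}\le\exp(-s\mathbb E_tH_t+108s^2R^2\Lambda).$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t(\mathbb E_tH_t-H_t)\le108sR^2\Lambda T+L'/s=24R\sqrt{\Lambda L'T}.$$

*Regret.* The noise $\zeta_t$ satisfies $\mathbb E_te^{\zeta_t^2/(4R^2)}\le\sqrt2$. Thus $\sum_t\zeta_t^2\le6R^2T$, except with probability $e^{-T}\le\delta/2$. In that case $\sum_tX_t^2\le14R^2T$, and Lemma 9 gives $\sum_tH_t\le757R\sqrt{\Gamma T}$.

The middle term of (7) is therefore at most $775R\sqrt{\Gamma/T}+24R\sqrt{\Lambda L'/T}\le799\epsilon/800$. The last term is at most $\epsilon/800$, because $\Gamma\ge\kappa^3$ and $\epsilon\le\kappa R$.

**Analysis of `Search`.** Call stage $i$ *accurate* if `MCG` and all estimates succeed. An accurate stage has $\bar f\ge(\rho+\alpha)V-\epsilon_i$. All stages are accurate with probability at least $1-\delta$.

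Suppose an accurate stage returns $S_j$. Then $V\ge\bar f\ge v_i/2$, so $\epsilon_i\le\alpha V/10$. Hence
$$f(S_j)\ge(1-\alpha/2)(\bar f-\epsilon_i)-\epsilon_i\ge(\rho+\alpha/2)V-3\epsilon_i\ge\rho V.$$

Let $i^*$ be the first stage with $v_i\le\alpha V/2$. In any stage $i\ge i^*$ where `MCG` succeeds, $\bar f\ge\max\{\alpha V/2,\ v_i+\epsilon_i\}$. A rounding has value at most $V$. It therefore has value at least $(1-\alpha/4)\bar f$ with probability at least $\alpha\bar f/(4V)\ge\alpha^2/8$. With accurate estimates, such a rounding passes the test, since $\alpha\bar f/4\ge2\epsilon_i$.

Each stage $i\ge i^*$ thus fails to return with probability at most $e^{-3}+2\delta_i\le1/8$. In particular, `Search` stops almost surely.

By Lemma 14 and $\Lambda\ge\kappa^2$, stage $i$ takes $O((\Gamma+\Lambda\ln(i/\delta))R^2/v_i^2)$ samples. Summing the two geometric series, the expected total is within a constant factor of this bound at $i^*$. If $V\le v$, then $v_{i^*}>\alpha V/4$ and $i^*=O(\ln(3v/V))$. ∎

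### B.2 Proof of Theorem 2

The upper bound rests on the fact that every instance has a certificate at a single point.

**Lemma 10.** *Under (A1), the number $Q=\min_{z\in P}\big[F(z)+\max_{y\in P}\langle m_f(z),y\rangle\big]$ is at most $V/(\rho+\alpha)$.*

*Proof.* Start at $0$ and take $T$ steps $x\leftarrow x+y/T$, where $y\in P$ maximizes $\langle m_f(x),y\rangle$. By (4), each step gains at least $(Q-F(x))/T-R\kappa^2/T^2$. Letting $T\to\infty$ gives $\max_PF\ge(1-1/e)Q$. Roundability gives $\max_PF\le V/\beta$. ∎

**Part 1.** Let $V=V(f)$ and $\epsilon=\alpha V/3$. Let $g$ be any instance, with optimal set $O'$. Suppose none of the three calls of `CV` meets the hypothesis of Theorem 1(1).

The first call, with $y=\mathbf 1_O$, gives $g(O)>V-\epsilon$. The other two, together with (5), give
$$V(g)\le\langle d_g(z),z\rangle+\langle m_g(z),\mathbf 1_{O'}\rangle<Q+2\epsilon.$$
By Lemma 10, $\rho V(g)<(1-\alpha)V+2\epsilon=V-\epsilon<g(O)$.

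So if $O$ is a wrong answer for $g$, one of the calls halts with probability at most $\delta/2$. `Search` stops almost surely and errs with probability at most $\delta/2$. Hence `Certify` is correct.

If $g$ lies in the stated neighborhood of $f$, all three calls satisfy Theorem 1(2). Alternating with `Search` at most doubles their cost.

**Part 2.** Draw $B\in\mathcal I$ with $\mathbb E\mathbf 1_B=x^\Lambda$. By (2) and (3), $w(B)\le1$ and $\mathbb Ew(B)=1$. So $w(B)=1$ always. Put $t=2V/\gamma$ and
$$g(S)=f(S)+t\,w(S\cap B).$$
This is an instance when $c_0\le\gamma/3$, and $V(g)\ge t$.

A feasible $S$ can be a $\rho$-approximation for $g$ only if $w(S\cap B)\ge\rho-\gamma/2$. But $\mathbb Ew(S\cap B)=\pi^\Lambda(S)\le\rho-\gamma$. By Markov's inequality, $S$ is wrong with probability at least $\gamma/2$.

For every pair $(S,u)$,
$$\mathbb E\big(\Delta g(S,u)-\Delta f(S,u)\big)^2\le t^2w_u^2x^\Lambda_u=t^2/\Lambda.$$
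Lemma 13 gives cost at least $2\Lambda R^2t^{-2}(\gamma L/2-\ln2)$. For $L\ge3/\gamma$, this is at least $\gamma^3\Lambda LR^2/(8V^2)$. ∎

### B.3 Proof of Theorem 4

The choice $\theta=0$ gives the term $\Lambda L$ by Theorem 2. It remains to obtain the term $\Gamma$. We may assume that all costs are finite, and we replace an infeasible output by $\emptyset$.

Let $A=S(bx^\Gamma)$, $t=4V/(b\gamma)$ and $\theta_u=tp_u\mathbf 1[u\in A]$. For small $c_0$, the function $f+\theta$ is an instance. By (2), $V\le V(f+\theta)\le V+t$.

Let $S$ be the output, and let $N_u$ count the samples whose second argument is $u$. Put $N=\sum_uN_u$. Expectations include the choice of $A$.

A correct output has $\theta(S)\ge\rho\max_{I\in\mathcal I}\theta(I)-V$. By balancedness, the expected maximum is at least $tbc$. Correctness holds for each $A$, so for $\delta\le\gamma/4$,
$$\mathbb E\theta(S)\ge(1-\delta)\rho tbc-V\ge tb(\xi+\gamma/2).\tag{8}$$

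Adding $u$ to $A$ changes only the samples counted by $N_u$, and it shifts their means by at most $tp_u$. Apply Lemma 12 for each fixed $A\setminus\{u\}$, and then Jensen's inequality:
$$\Pr(u\in S\mid u\in A)\le\Pr(u\in S)+\frac{tp_u}{2R}\sqrt{\mathbb E[N_u\mid u\notin A]}.$$
Since $b\le1/2$, the conditional expectation is at most $2\mathbb EN_u$. Multiply by $\pi^\Gamma_u$ and sum over $u$. Jensen's inequality and $\pi_u^\Gamma p_u^2=1/\Gamma$ give
$$\frac{\mathbb E\theta(S)}{tb}=\sum_u\pi^\Gamma_u\Pr(u\in S\mid u\in A)\le\xi+\frac tR\sqrt{\frac{\mathbb EN}{2\Gamma}}.$$
Comparing with (8) yields $\mathbb EN\ge\gamma^2\Gamma R^2/(2t^2)$. Some choice of $A$ has at least this cost. ∎

### B.4 Proof of Proposition 5

We adapt the hiding argument of Nemhauser and Wolsey (1978). Choose a constant $\gamma>0$ with $\rho(1-2\gamma)>1-1/e+\gamma$. Let $q=1-1/\kappa$ and $r=\lceil\gamma\kappa\rceil$. Let $O$ be a uniformly random $\kappa$-set, and put $k(S)=(|S\cap O|-r)^+$. For small $v>0$, define
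$$f(S)=v\big(1-q^{|S|}\big),\qquad g(S)=v\Big(1-q^{|S|-k(S)}\big(1-k(S)/\kappa\big)\Big).$$

For $u\in O\setminus S$, we have $\Delta g(S,u)=(v/\kappa)q^{|S|-k(S)}$. For $u\notin O\cup S$, the gain is this number times $1-k(S)/\kappa$. Both are nonnegative and nonincreasing in $S$, so $g$ is an instance.

The marginal gains of $f$ and $g$ at $S$ agree when $|S\cap O|\le r$. If $|S|\le\gamma n/2$, this fails with probability at most $e^{-\gamma^2\kappa/2}$, by Hoeffding's inequality. If $|S|>\gamma n/2$, both gains are at most $vq^{|S|-\kappa}\le ve^{1-\gamma\kappa/2}$. The mean squared difference is thus $v^2e^{-\Omega(\kappa)}$ for every pair $(S,u)$.

For large $\kappa$, we have $g(O)\ge v(1-2\gamma)$. Any fixed feasible $S$ has $g(S)=f(S)\le v(1-1/e+\gamma)$ with probability at least $1/2$. Lemma 13 completes the proof. ∎

## C Appendix for Section 5

We restate the analysis of Buchbinder et al. (2015) in the form we need.

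**Lemma 11.** *Let $x\in[0,1]^n$, $d=d_f(x)$ and $d'=d'_f(x)$. For every set $O$,*
$$f(O)\le\langle d,x\rangle+\sum_{u\in O}(1-x_u)d_u+\sum_{u\notin O}x_ud'_u\le2F(x)+\sum_u\ell(x_u,d_u,d'_u).\tag{9}$$
*Moreover, $\min_{s\in[0,1]}\ell(s,d_u,d'_u)\le0$ for each $u$.*

*Proof.* Change $\mathbf 1_O$ into $x$ one coordinate at a time, in increasing order. By submodularity, the partial derivative at step $u$ lies in $[-d'_u,d_u]$. This gives the first inequality, and also $d_u+d'_u\ge0$.

The second inequality follows from $\sum_ux_ud_u=F(x)$ and $\sum_u(1-x_u)d'_u=F(x)-f(U)\le F(x)$.

For the last claim, take $s=1$ if $d'_u\le0$, and $s=0$ if $d_u\le0$. Otherwise take $s=d_u/(d_u+d'_u)$ and use $2d_ud'_u\le d_u^2+(d'_u)^2$. ∎

**Proof of Theorem 6.**

*Upper bounds.* Let $e_u$ be the larger of the two absolute estimation errors at $u$. Passing from true to estimated values changes $\ell$ by at most $3e_u/2$. Hence $\ell(x_u,d_u,d'_u)\le3e_u$.

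By (1), $\mathbb Ee^{se_u}\le4e^{s^2R^2/M}$ for $s\ge0$, given the past. So with probability at least $1-\delta$,
$$\sum_ue_u\le2R\sqrt{n(n\ln4+L)/M}\le2\epsilon/3.$$
Then (9) gives $F(x)\ge V/2-\epsilon$. The analysis of `Search` did not use monotonicity, so part 2 follows.

For `Certify`, take $x=z$ and apply (9) to an optimal set of $g$. The middle expression has the form $\langle d,y\rangle+\langle d',y'\rangle$ with $y,y'\in[0,1]^n$. For $f$, it is at most $2F(z)\le2V$.

If no call of `CV` meets the hypothesis of Theorem 1(1), then $V(g)<2V+2\epsilon$ and $g(O)>V-\epsilon$. The argument of Appendix B.2 now applies with $Q=2V$.

*Lower bounds.* Put $\gamma=\sqrt\rho-1/2$ and $t=16V/\gamma^2$, and assume $n\ge4/\gamma$. For a uniformly random $A\subseteq U$, let
$$g_A(S)=f(S)+\frac{4t}{n^2}\,|S\cap A|\cdot|U\setminus(S\cup A)|.$$
The added term is a directed cut function, and its marginal gains have magnitude at most $4t/n$. So $g_A$ is an instance for small $c_0$, and $V\le V(g_A)\le V+t$.

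Let $\chi$ be the fraction of elements on which $S$ and $A$ agree, and let $H=4|A|(n-|A|)/n^2\le1$. The added term is at most $t\chi^2$, and $V(g_A)\ge tH$. A correct output therefore has $\chi\ge\sqrt\rho\,H-\gamma/4$. Since $\mathbb EH=1-1/n$, every joint law of $S$ and $A$ satisfies
$$\mathbb E\chi\ge\tfrac12+\tfrac\gamma2-\Pr(S\text{ is wrong for }g_A).\tag{10}$$

A fixed $S$ has $\mathbb E\chi=1/2$, so it is wrong with probability at least $\gamma/2$. Lemma 13, with $D=4t/n$, proves the lower bound in part 1. That bound also supplies the term $n^2L$ in part 3.

For the term $n^3$, let $N$ be the cost averaged over $A$. Flipping the membership of $u$ in $A$ changes the gains of $u$ by at most $4t/n$. It changes other gains by at most $4t/n^2$. For any one sample, the squared changes therefore sum over $u$ to at most $32t^2/n^2$.

Apply Lemma 12 to the event $u\in S$, and average over $u$ and $A$:
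$$\mathbb E\chi\le\tfrac12+\sqrt{2Nt^2/(n^3R^2)}.$$
For $\delta\le\gamma/4$, comparison with (10) gives $N\ge\gamma^2n^3R^2/(32t^2)$. ∎

## D Appendix for Section 6

**Proof of Corollary 7.** For the upper bound, divide the cost of `Search` by the lower bound on $N^*(f)$.

For the lower bound, apply Theorem 4 or Theorem 6(3). Scale the starting instance down so that the resulting instance is also noise-dominated. Its optimal value is known in advance up to a constant factor. Divide its cost by the upper bound on $N^*$. ∎

**Proof of Theorem 8.** We build a function whose elements can be recognized cheaply. Let $r=\lceil\log_2n\rceil$, and choose $r$ *keys* $k_1,\dots,k_r\in U$. Give every other element $u$ a distinct string $s(u)\in\{0,1\}^r$.

For a small $\tau>0$, define a coverage function $f_0$ with two items for each $j$.

- The first has weight $\tau$. It is covered by $k_j$ and by every non-key $u$ with $s_j(u)=1$.
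- The second has weight $(r+2j)\tau$. It is covered by $k_j$ alone.

Then $V(f_0)=\Theta(r^2\tau)$. Apply Theorem 4 to $f_0$ and to the algorithm that relabels $U$ at random before running $\mathcal A$. We obtain a coverage function $f=f_0+\theta$ with
$$\mathbb E_\sigma\operatorname{cost}(\mathcal A,f\circ\sigma)=\Omega\big(n\kappa(\kappa+L)R^2/V^2\big).$$
Here $\theta_u=O(r^2\tau/\kappa)\le\tau$ for large $n$.

Non-keys have singleton value at most $(r+1)\tau$. Key $k_j$ has value in $[(r+2j+1)\tau,(r+2j+2)\tau]$. Estimates of the singleton values to within $\tau/5$ therefore identify all keys. Estimates of the same accuracy then identify every other element, because
$$\Delta f(\emptyset,k_j)-\Delta f(\{u\},k_j)=\tau s_j(u).$$
This recovers $\sigma$ with probability at least $1-1/n$. The number of samples is
$$O(nr^2R^2/\tau^2)=O(nr^6R^2/V^2)=O(n\kappa R^2/V^2).$$

Algorithm $\mathcal B$ alternates between two independent processes. One is `Search`$(V,\delta/2)$. The other decodes a permutation $\hat\sigma$, taking any permutation if the estimates are inconsistent. It then runs the verification process of `Certify`$(f\circ\hat\sigma,\delta)$. Whatever $\hat\sigma$ is, Appendix B.2 shows that $\mathcal B$ is correct on all instances.

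On $f\circ\sigma$, the cost of $\mathcal B$ is $O(n\kappa LR^2/V^2)$ if decoding succeeds. Otherwise it is at most twice the cost of `Search`, which is $O(n\kappa(\kappa+L)R^2/V^2)$. The second case has probability at most $1/n$, so the total is $O(n\kappa LR^2/V^2)$. ∎

## E Technical Lemmas

**Lemma 12** (Kaufmann, Cappé and Garivier, 2016, Lemma 1, for Gaussian samples). *Suppose an algorithm has finite cost on $f$, and let $N_{S,u}$ count its samples of $(S,u)$. For another instance $g$, put*
$$K=\sum_{S,u}\mathbb E_f[N_{S,u}]\,\frac{(\Delta f(S,u)-\Delta g(S,u))^2}{2R^2}.$$
*Every event $E$ determined when the algorithm stops satisfies $\operatorname{kl}(\Pr_fE,\Pr_gE)\le K$, where $\operatorname{kl}$ is binary relative entropy. By Pinsker's inequality, $|\Pr_fE-\Pr_gE|\le\sqrt{K/2}$.*

**Lemma 13.** *Let $g$ be a random instance taking finitely many values, with $\mathbb E(\Delta g(S,u)-\Delta f(S,u))^2\le D^2$ for all $S,u$. Suppose each feasible set fails to be a $\rho$-approximation for $g$ with probability at least $q$. Then $N^*(f)\ge2R^2D^{-2}(qL-\ln2)$.*

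*Proof.* Take a correct algorithm with finite cost on $f$. Let $E_g$ be the event that it stops with an answer that is wrong for $g$. Then $\Pr_gE_g\le\delta$, so
$$\operatorname{kl}({\Pr}_fE_g,{\Pr}_gE_g)\ge L\,{\Pr}_fE_g-\ln2.$$
Apply Lemma 12 and average over $g$. The average of $\Pr_fE_g$ is at least $q$. ∎

**Lemma 14.** *Let $x$ be a random point of $P$ that can be drawn repeatedly. Then $\lceil4\kappa^2R^2\epsilon^{-2}\ln(2/\delta)\rceil$ samples estimate $\mathbb EF(x)$ to within $\epsilon$, with probability at least $1-\delta$.*

*Proof.* Draw $x$. Select $u$ with probability $x_u/\kappa$, and output $\kappa$ times an estimate of $d_f(x)_u$. Output $0$ if no element is selected. The output is $\kappa$ times an admissible estimate, and its mean is $\mathbb EF(x)$. By (1), the average of $M$ independent outputs errs by more than $\epsilon$ with probability at most $2\exp(-M\epsilon^2/(4\kappa^2R^2))$. ∎
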